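# The Price of General Kernels in Online Matrix Completion with Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a tight conditional lower bound for polynomial-time online binary matrix completion with kernel side information. Suppose that the matrix has $k$ row classes and $\ell$ column classes, and that the normalized squared kernel norms of the class indicators sum to $A$ for the rows and $B$ for the columns. Herbster, Pasteris and Tse gave a mistake bound of $\tilde O(\mathcal D/\gamma^2)$, where $\gamma$ is a margin. Their bound on the quasi-dimension $\mathcal D$ is $O(A+B)$ for graph Laplacians, but $kA+\ell B$ for general kernels.

We show that the extra factors $k$ and $\ell$ are a computational necessity. If noisy random XOR is hard to refute, every polynomial-time algorithm makes $\Omega(kA+\ell B)$ mistakes, even for a rank-one matrix and a Gaussian kernel. This holds whenever $A$ and $B$ are polynomially related and $2\le k,\ell\le 2^{o(\sqrt{\log B})}$. With unlimited time, $O(k\ell+A\log k+B\log\ell)$ mistakes suffice. The margin factor, in contrast, can be removed. For fixed $k$ and $\ell$, the optimal polynomial-time mistake bound is therefore $\Theta(kA+\ell B)$ and the optimal regret is $\Theta(\sqrt{(kA+\ell B)T})$, with absolute constants.

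## 1 Introduction

In online binary matrix completion, a learner predicts entries of an unknown sign matrix one at a time and is told each entry after predicting it. Herbster, Pasteris and Tse [1] added *side information* to this problem, in the form of one kernel on the rows and another on the columns. In a recommender system, these kernels would compare user profiles and product descriptions. Their main application is to matrices with a *latent block structure*: the rows fall into $k$ hidden classes, the columns fall into $\ell$, and an entry depends only on its two classes.

The quality of the row kernel is measured by a number $A$, which up to a constant is the perceptron bound for learning the row classes if these were revealed. The number $B$ plays the same role for the columns. The mistake bound of [1], after the removal of a logarithm in [2], is $O(\operatorname{mc}(U)^2\,\mathcal D)$. Here $\operatorname{mc}(U)^2\le\min(k,\ell)$ is the squared margin complexity of the matrix and $\mathcal D$ is the *quasi-dimension*. Theorem 3 of [1] bounds $\mathcal D$ in two ways. For graph Laplacians it gives $O(A+B)$. For all other kernels, including those used in the inductive setting, it gives only

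$$\mathcal D^\circ:=kA+\ell B .$$

The factors $k$ and $\ell$ come from a single use of the inequality $\operatorname{tr}(XY)\le\operatorname{tr}(X)\operatorname{tr}(Y)$, and a learner with unlimited time does not pay them. One might therefore expect a better analysis or a better algorithm to remove them.

In Theorem 1 we show that no efficient algorithm removes them, assuming that noisy random XOR is hard to refute. Every such algorithm makes $\Omega(\mathcal D^\circ)$ mistakes and has regret $\Omega(\sqrt{\mathcal D^\circ T})$. The hard matrices have rank one, so their margin complexity is $1$. The kernel is Gaussian, and it is also an instance of the min kernel studied in [1].

In Theorem 5 we show that the other factor, $\operatorname{mc}(U)^2$, is not needed. For fixed $k$ and $\ell$ we obtain $O(\mathcal D^\circ)$ mistakes. With running time also polynomial in $k$ and $\ell$, we obtain $O(\mathcal D^\circ\sqrt{\log\min(k,\ell)})$. For example, let $k=\ell$ be fixed and let $A=B$ be large. The earlier upper bound is of order $k^2A$, unlimited computation achieves $A\log k$, and the polynomial-time optimum is $kA$.

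Section 2 fixes the model and the hardness assumption. Section 3 states the lower bound. Section 4 gives the construction behind it, along with an unconditional lower bound on the quasi-dimension. Section 5 gives the upper bounds. All proofs are in the appendices.

### Related literature

Without side information, nearly tight regret and mistake bounds were proved in [3] and [4]. The bound of [2] is optimal in the sense that it matches the lower bound of [4] for identity kernels. For latent block structure, [1] gives the lower bound $k\ell$. These lower bounds are all information-theoretic, and by Proposition 2 no such argument can reach $\mathcal D^\circ$.

The closest computational result is that of Awasthi, Charikar, Lai and Risteski [5]. For online local learning with $n$ items and $L$ labels, they showed that regret $\sqrt{nLT}$ is attainable, and essentially optimal in polynomial time under a planted dense subgraph assumption. Their adversary picks a new payoff matrix on each trial, and there is no side information. Low-degree lower bounds for batch biclustering appear in [6, 7]. The gap studied here has a different source. Rank-one sign matrices are learned efficiently at the optimal rate when there is no side information, so our gap is created entirely by the kernel.

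Using a learner to refute random formulas is the method of Daniely, Linial and Shalev-Shwartz [8]. It was applied to XOR in [9], and XOR was linked to tensor completion in [10]. The new ingredient in our reduction is the block structure of Lemma 3.

Our algorithms use the log-determinant regularizer, following Christiano [11] and [2, 5]. The embedding in Theorem 5(a) is a kernel version of the one in [5, 11]. The weights in Theorem 5(b) resemble the embezzling states of [12]. Proposition 2 is a standard branching-experts argument in the style of [13]; see also [14, Section 2.1].

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$. For a predicate, $[\text{pred}]$ is its indicator. The coordinate vectors are $e_a$, the concatenation of two vectors is $[x;z]$, and $\|\cdot\|_F$ is the Frobenius norm. For a positive definite matrix $M$, we call $M^{-1}$ its *kernel* and put $\mathcal R_M=\max_i(M^{-1})_{ii}$. A matrix is *one-hot* if each of its rows is a coordinate vector.

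**Instances.** Let $A\ge k$ and $B\ge\ell$. The class $\mathbb B(k,\ell,A,B)$ consists of the triples $(U,M,N)$ with the following properties. The matrices $M\in\mathbb R^{m\times m}$ and $N\in\mathbb R^{n\times n}$ are positive definite. We have $U=RU^*C^\top$ for a *core* $U^*\in\{-1,1\}^{k\times\ell}$ and one-hot matrices $R$ and $C$ satisfying

$$\mathcal R_M\operatorname{tr}(R^\top MR)\le A,\qquad \mathcal R_N\operatorname{tr}(C^\top NC)\le B .$$

Empty classes are allowed. We denote the class of row $i$ by $r_i$ and that of column $j$ by $c_j$. Define

$$x_i=\frac{M^{-1/2}e_i}{\sqrt{\mathcal R_M}},\quad z_j=\frac{N^{-1/2}e_j}{\sqrt{\mathcal R_N}},\quad F=\sqrt{\mathcal R_M}\,M^{1/2}R,\quad G=\sqrt{\mathcal R_N}\,N^{1/2}C .$$

Then

$$\|x_i\|,\|z_j\|\le1,\quad F^\top x_i=e_{r_i},\quad G^\top z_j=e_{c_j},\quad \|F\|_F^2\le A,\quad\|G\|_F^2\le B. \tag{1}$$

**Learners.** A learner is given $k,\ell,A,B,T$ and the two kernels, which have rational entries. On trial $t\in[T]$ it receives $(i_t,j_t)$, predicts $\hat y_t$, and receives $y_t\in\{-1,1\}$. The sequence of trials is fixed in advance, and it is *realizable* if $y_t=U_{i_tj_t}$ for all $t$. The *regret* is

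$$\mathbb E\sum_t[\hat y_t\ne y_t]-\sum_t[U_{i_tj_t}\ne y_t].$$

This is the *transductive* setting. In the *inductive* setting the learner knows $\mathcal R_M$ and $\mathcal R_N$, but it sees kernel values only between rows, or columns, that have already appeared.

A learner may be randomized. It is *efficient* on a family of parameter values if its total running time there is polynomial in $k$, $\ell$, $T$ and the input length. By adding a clock, we may assume that this time bound also holds on non-realizable sequences.

**Quasi-dimension.** For a real matrix $V$, the quasi-dimension of [1] is

$$\mathcal D^\gamma_{M,N}(V)=\inf\ \mathcal R_M\operatorname{tr}(P^\top MP)+\mathcal R_N\operatorname{tr}(Q^\top NQ),$$

where the infimum is over $P$ and $Q$ with unit rows and $PQ^\top=\gamma V$. The mistake bounds of [1, 2] are proportional to $\mathcal D^\gamma_{M,N}(V)/\gamma^2$, where $V$ is any matrix with $V_{ij}U_{ij}\ge1$ for all $i,j$.

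**Noisy XOR.** A *$q$-XOR system* on $\nu$ variables is a list of $L$ equations $(a,b)\in[\nu]^q\times\{-1,1\}$. It is *$\varepsilon$-satisfiable* if some $\zeta:[\nu]\to\{-1,1\}$ has $\prod_{p}\zeta(a_p)=b$ for all but at most $\varepsilon L$ of the equations. It is *random* if the equations are independent and uniform. A *test* is a randomized circuit that accepts each $\varepsilon$-satisfiable system with probability at least $3/4$, and rejects a random system with probability at least $3/4$.

**XOR Hypothesis.** *Fix $\theta<1/2$. Along any sequence of parameters with $\nu\to\infty$, $3\le q=o(\log\nu)$, $\varepsilon=\nu^{-o(1)}$ and $L\le\nu^{\theta q}$, there is no family of tests of size $\nu^{O(q)}$.*

Assumptions of this kind go back to [15, 16]. This refutation form follows from the corresponding sparse LPN assumption, because a test also detects a planted solution with noise rate $\varepsilon/2$. For constant $q$, efficient refutation is possible at about $\nu^{q/2}$ equations [17], and sum-of-squares lower bounds hold below that exponent [18]. The range above lies outside all the easy regimes in the recent survey [19]. For fixed $k$ and $\ell$, we use the hypothesis only with constant $q$ and constant $\varepsilon$.

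## 3 A Lower Bound for Transductive Matrix Completion

We state the lower bound in the transductive setting, so it holds in the inductive setting as well.

**Theorem 1.** *Assume the XOR Hypothesis. Let $(k,\ell,A,B)$ run through a sequence of integer quadruples with*

$$B\to\infty,\qquad \log A=\Theta(\log B),\qquad k,\ell\ge2,\qquad \log(k\ell)=o(\sqrt{\log B}).$$

*For every efficient learner, the following hold for all but finitely many terms of the sequence.*

1. *There are an instance in $\mathbb B(k,\ell,A,B)$ and a realizable sequence on which the expected number of mistakes is at least $\mathcal D^\circ/65$.*
2. *Given horizons with $\mathcal D^\circ\le T\le B^{O(1)}$, there are an instance in $\mathbb B(k,\ell,A,B)$ and a sequence of $T$ trials on which the regret is at least $\sqrt{\mathcal D^\circ T}/28$.*

*In both cases $U$ has rank one and $m,n\le\mathcal D^\circ$. One kernel is the identity and the other is Gaussian.*

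Since $\operatorname{mc}(U)=1$ for these matrices, the mistake bound of [1, 2] cannot be improved on them by more than a constant factor.

The loss cannot be hidden in logarithms either. Take $k=2$, $A=B$ and $\ell=\lfloor2^{(\log B)^{1/3}}\rfloor$. Then for no $\delta>0$ does an efficient learner achieve $\ell^{1-\delta}(A+B)\operatorname{polylog}(m+n)$ mistakes on rank-one matrices. With Laplacian side information, $O(A+B)$ is achievable efficiently. Thus the two cases of [1, Theorem 3] describe problems of different computational complexity.

The next proposition shows that running time is the obstacle.

**Proposition 2.** *For $k,\ell\ge2$, there is a deterministic learner that makes $O(k\ell+A\log k+B\log\ell)$ mistakes on every realizable sequence from $\mathbb B(k,\ell,A,B)$. It uses polynomial space.*

In particular, an unconditional proof of Theorem 1 would separate P from PSPACE.

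## 4 The Latent Block Structure of a Parity

We index the columns by tuples and give each column the sign of a hidden parity of its tuple. This sign vector is expensive for the kernel. We now split the two sign classes further, by recording about $\log\ell$ partial parities.

The cost of a partition is the *average* cost of its Fourier characters. If the partial parities come from a balanced linear code, then every character except the full parity involves little more than half of the tuple, and is therefore cheap. Refining the partition thus divides its cost by about $\ell$. The labels, however, depend only on the one expensive character.

For tuples $u_1,\dots,u_n\in[\nu]^w$ and a set $H\subseteq[w]$, let $K_H$ be the positive semidefinite matrix with entries

$$(K_H)_{jj'}=[u_j\text{ and }u_{j'}\text{ agree on }H].$$

**Lemma 3.** *Let $\ell\ge2$ and $s\ge1$ be integers, and put $\kappa=\lfloor\log_2\ell\rfloor$, $g=s\kappa$ and $w=2sg$. Let $u_1,\dots,u_n\in[\nu]^w$ be distinct. Let $K=\sum_{H\subseteq[w]}\pi_HK_H$, where $\pi$ is a probability distribution with*

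$$\pi_{[w]}\ge\frac14\qquad\text{and}\qquad \frac{\nu^{(s+1)g}}{\min_H\pi_H}\le\frac n\ell. \tag{2}$$

*Suppose that $h\in\{-1,1\}^n$ and $\zeta_1,\dots,\zeta_w:[\nu]\to\{-1,1\}$ satisfy $h_j=\prod_p\zeta_p(u_{j,p})$ for all but at most $n/(8\ell)$ indices $j$.*

*Then $[n]$ has a partition into classes on which $h$ is constant, with at most $\ell/2$ classes of each sign, whose one-hot matrix $C$ satisfies*

$$\operatorname{tr}(C^\top K^{-1}C)\le 16n/\ell .$$

The kernel $K$ has unit diagonal, so $N=K^{-1}$ has $\mathcal R_N=1$. Hence $n$ columns fit within the budget $B=16n/\ell$. In the proof of Theorem 1, each column carries one XOR equation, and the learner errs on nearly half of them.

### 4.1 The Gaussian and min kernels

For Theorem 1 we take $\pi_H=(1-1/w)^{|H|}(1/w)^{w-|H|}$. Since $w\ge2$, we have $\pi_{[w]}\ge1/4$ and $\pi_H\ge w^{-w}$. The kernel is

$$K_{jj'}=\prod_{p=1}^w\Big(\frac1w+\Big(1-\frac1w\Big)[u_{j,p}=u_{j',p}]\Big)=w^{-|\{p\,:\,u_{j,p}\ne u_{j',p}\}|}. \tag{3}$$

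Let $\xi_j\in\{0,1\}^{\nu w}$ be the concatenation of the one-hot encodings of the entries of $u_j$. Then $K_{jj'}=\exp(-\frac{\ln w}{2}\|\xi_j-\xi_{j'}\|^2)$, which is a Gaussian kernel.

The min kernel of [1, Section 5.1] is $\prod_i\min(x_i,x'_i)$. At the points $\mathbf 1+(w-1)\xi_j$ it equals $w^wK$. Rescaling a kernel does not change $B$, so Theorem 1 also holds for the min kernel.

In the hard instances, many column classes have identical columns. This is not essential. Let the core be the Sylvester Hadamard matrix of order $k=\ell\ge4$. Its second and third rows show each of the patterns $(+,-)$ and $(-,+)$ in $\ell/4$ columns. The construction with $\ell/2$ in place of $\ell$ therefore embeds in this core. Each unused class can be given one extra row or column with identity side information, which adds at most $\ell$ to $A$ and to $B$. So the lower bound persists, up to a constant, when the core is known and all of its rows and columns are distinct.

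### 4.2 Bounding $\mathcal D$ from below

The same construction shows unconditionally that the factor $\ell$ in [1, Theorem 3] is needed. This remains true when $\ell$ is polynomial in $B$, and when the given side information may be replaced by any other.

**Proposition 4.** *Let $\ell\ge2$ be a power of two, $n=\ell^{40}$ and $B=16n/\ell$. There are a matrix $N$ and a family of $1\times n$ sign matrices $U$, each with $(U,1,N)\in\mathbb B(1,\ell,1,B)$, that have the following property. For all positive definite $M'$ and $N'$, some $U$ in the family satisfies*

$$\mathcal D^\gamma_{M',N'}(V)/\gamma^2\ \ge\ \ell B/16$$

*for every $\gamma>0$ and every $V$ with $V_{1j}U_{1j}\ge1$ for all $j$.*

A large quasi-dimension does not by itself imply hardness. By Theorem 5(c) below, this one-row family is learned efficiently with $O(B)$ mistakes. The factor $\ell$ becomes unavoidable when there is a second row class.

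## 5 Upper Bounds for Inductive Matrix Completion

Our three upper bounds use one algorithm with different embeddings. On each trial, an embedding supplies a symmetric matrix $X^t$ and a finite set $\mathcal Y^t$ of positive semidefinite matrices, which we call *guards*. The guards take the place of a projection step.

> **Algorithm 1.** Log-determinant updates with guards.
>
> **Parameters:** a learning rate $\eta>0$ and a mode, conservative or non-conservative.
>
> **Initialization:** $W\leftarrow I$.
>
> **For** $t=1,\dots,T$:
>
> - Receive $(i_t,j_t)$ and form $X^t$ and $\mathcal Y^t$.
> - While some $Y\in\mathcal Y^t$ has $\operatorname{tr}(WY)>3$, set $W\leftarrow(W^{-1}+Y)^{-1}$.
> - Set $\bar y_t=\operatorname{tr}(WX^t)$ and predict $\hat y_t=\operatorname{sign}(\bar y_t-\omega_t)$. Here $\omega_t=0$ in conservative mode, and $\omega_t$ is uniform on $(-1,1)$ otherwise.
> - Receive $y_t$.
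> - If $\hat y_t\ne y_t$ in conservative mode, or $y_t\bar y_t<1$ in non-conservative mode, set $W\leftarrow(W^{-1}-\eta y_tX^t)^{-1}$.

**Theorem 5.** *For each value of $\Lambda$ below, there are inductive learners for $\mathbb B(k,\ell,A,B)$ with $O(\Lambda)$ mistakes on realizable sequences and with regret $O(\sqrt{\Lambda T})$ on arbitrary sequences. The constants are absolute.*

- *(a) $\Lambda=\mathcal D^\circ$, in time $2^{O(k\ell)}$ times a polynomial.*
- *(b) $\Lambda=\mathcal D^\circ\sqrt{\log(2\min(k,\ell))}$, in polynomial time.*
- *(c) $\Lambda=AB$, in polynomial time.*

Part (a) matches Theorem 1 up to an absolute constant for all fixed $k,\ell\ge2$. Part (b) matches it up to a factor $O(\sqrt{\log\min(k,\ell)})$ throughout its range. Part (c) shows that some restriction on the parameters is needed in Theorem 1, since $AB$ is smaller than $\ell B$ when $A<\ell$.

### 5.1 Side information in boxes

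In the example of [1, Section 5.1], the classes are separated boxes in $[-r,r]^d$. There one may take $A=k(4r/\delta^*)^d$ and $B=\ell(4r/\delta^*)^d$, where $\delta^*$ measures the separation. The authors asked about the gap, as a function of $k$ and $\ell$, between their upper bound $\min(k,\ell)\max(k,\ell)^2$ and the lower bound $k\ell$.

Part (c) gives $O(k\ell\,(4r/\delta^*)^{2d})$ mistakes, so $k\ell$ is the correct order. This bound pays the cost per class twice. Theorem 1 shows that, for general classes, an efficient learner cannot simply drop the factors $k$ and $\ell$ while remaining linear in $A$ and $B$.

Two questions remain open. We do not know whether Theorem 1 extends to $\ell=B^{\Omega(1)}$, or whether the factor $\sqrt{\log\min(k,\ell)}$ in Theorem 5(b) is needed.

## References

[1] M. Herbster, S. Pasteris and L. Tse. Online matrix completion with side information. NeurIPS, 2020. arXiv:1906.07255.

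[2] Y. Liu, K. Moridomi, K. Hatano and E. Takimoto. A generalised log-determinant regularizer for online semi-definite programming and its applications. arXiv:2012.05632, 2020.

[3] E. Hazan, S. Kale and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. COLT, 2012.

[4] M. Herbster, S. Pasteris and M. Pontil. Mistake bounds for binary matrix completion. NIPS, 2016.

[5] P. Awasthi, M. Charikar, K. Lai and A. Risteski. Label optimal regret bounds for online local learning. COLT, 2015.

[6] Y. Luo and C. Gao. Computational lower bounds for graphon estimation via low-degree polynomials. arXiv:2308.15728, 2023.

[7] B. Even, C. Giraud and N. Verzelen. Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647, 2025.

[8] A. Daniely, N. Linial and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. NIPS, 2013.

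[9] A. Daniely. Complexity theoretic limitations on learning halfspaces. STOC, 2016.

[10] B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. COLT, 2016.

[11] P. Christiano. Online local learning via semidefinite programming. STOC, 2014.

[12] W. van Dam and P. Hayden. Universal entanglement transformations without communication. *Physical Review A*, 67, 2003.

[13] P. Auer and P. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 36, 1999.

[14] M. Herbster, S. Pasteris and L. Tse. Online multitask learning with long-term memory. NeurIPS, 2020.

[15] U. Feige. Relations between average case complexity and approximation complexity. STOC, 2002.

[16] M. Alekhnovich. More on average case vs approximation complexity. FOCS, 2003.

[17] S. Allen, R. O'Donnell and D. Witmer. How to refute a random CSP. FOCS, 2015.

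[18] G. Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. FOCS, 2008.

[19] K. Bangachev. A short note on algorithms for the noisy k-XOR problem. arXiv:2610.27147, 2026.

[20] Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9, 1998.

[21] N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation*, 108, 1994.

## A Proofs for Section 3

### A.1 Proof of Theorem 1

The assumptions are symmetric in rows and columns. By splitting the sequence in two and transposing one part, we may assume that $\ell B\ge kA$. Fix $\alpha\in(0,1]$ such that eventually $A\ge B^\alpha$. All estimates below are for sufficiently large $B$.

**Parameters.** Let $s=\lceil7/\alpha\rceil$, and let $\kappa,g,w$ be as in Lemma 3. Put

$$n=\lfloor\ell B/16\rfloor,\quad L=2n,\quad \nu=\big\lceil L^{1/((s+2)g)}\big\rceil,\quad q=6g+w,\quad \varepsilon=\frac1{16\ell}.$$

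Since $q=(2s+6)g$, we have $L\le\nu^{\theta q}$ for the constant $\theta=\frac{s+2}{2s+6}<\frac12$. Since $g=o(\sqrt{\log B})$, we have $\log\nu=\omega(\sqrt{\log B})$. Hence $q=o(\log\nu)$ and $\ell=\nu^{o(1)}$, and the XOR Hypothesis applies to these parameters.

Moreover $\nu^{(s+2)g}\le L\,(\nu/(\nu-1))^q\le3n$. This has two consequences:

$$w^w\nu^{(s+1)g}\le3n\Big(\frac{w^{2s}}{\nu}\Big)^{g}\le\frac n\ell,\qquad\qquad \nu^{6g}\le(3n)^{6/(s+2)}\le B^\alpha. \tag{4}$$

The first uses $3\ell w^{2s}=\nu^{o(1)}$, and the second uses $n=B^{1+o(1)}$.

**From a system to an instance.** Split the tuple of each equation into a row part in $[\nu]^{6g}$ and a column part in $[\nu]^w$. Call a system *spread* if it has at least $n$ distinct column parts.

In a random system, the expected number of equations that repeat an earlier column part is at most $2n^2\nu^{-w}$. By Markov's inequality, a random system fails to be spread with probability at most $2n\nu^{-w}\le\nu^{(2-s)g}=o(1)$.

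From a spread system, keep the first occurrence of each of the first $n$ distinct column parts. Write the kept equations as $(v_j,u_j,b_j)$ for $j\in[n]$. Index the rows by $[\nu]^{6g}$ and let $M=I$. Index the columns by $[n]$ and let $N^{-1}$ be the kernel (3). None of these choices depends on the right-hand sides.

Suppose that the system is $\varepsilon$-satisfiable, with assignment $\zeta$. Define

$$f_v=\prod_{p=1}^{6g}\zeta(v_p),\qquad h_j=b_jf_{v_j},\qquad U=fh^\top .$$

Then $U_{v_jj}=b_j$ for *every* $j$. Also $h_j=\prod_p\zeta(u_{j,p})$ for all but at most $\varepsilon L=n/(8\ell)$ indices.

By (4), Lemma 3 applies. It partitions the columns into at most $\ell$ classes, on which $h$ is constant, at cost at most $16n/\ell\le B$. Partitioning the rows by the sign of $f$ uses at most two classes and costs $m=\nu^{6g}\le A$. Thus $(U,M,N)\in\mathbb B(k,\ell,A,B)$, and the instance has the form stated in the theorem.

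**The trials.** For part 1 take $T=n$, and for part 2 take the given horizon. Let $\beta$ be the largest odd integer with $\beta\le T/n$, so that $\beta\ge T/(3n)$.

For $j=1,\dots,n$, query the entry $(v_j,j)$ on $\beta$ consecutive trials. To label them, draw $\beta$ uniform signs, and negate them all if their majority is not $b_j$. On the remaining $T-\beta n$ trials, query a fixed entry and use fresh uniform labels. Let $Z$ be $T/2$ minus the number of mistakes of the learner.

**The test.** Accept the system if it is not spread. Otherwise run the experiment $T$ times independently, let $\bar Z$ be the average of the values of $Z$, and accept if $\bar Z\ge2\sqrt T$. This is a randomized circuit of size $B^{O(1)}=\nu^{O(q)}$.

Consider a random system, and condition on its tuples, assuming that it is spread. Within any one run, the labels are then independent uniform signs. The number of mistakes is therefore binomial with parameters $T$ and $1/2$, and $\mathbb EZ^2=T/4$. By convexity $\mathbb E\bar Z^2\le T/4$. So the test accepts a random system with probability at most $1/16+o(1)$.

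Now fix a spread system for which $\mathbb EZ\ge4\sqrt T$. The runs are independent and $|Z|\le T/2$, so $\operatorname{Var}\bar Z\le T/4$. By Chebyshev's inequality, the test accepts with probability at least $15/16$.

Suppose that, for infinitely many terms of the sequence, every spread $\varepsilon$-satisfiable system had $\mathbb EZ\ge4\sqrt T$. We would then have a family of tests along that subsequence, contrary to the hypothesis. So for all but finitely many terms, some spread $\varepsilon$-satisfiable system gives

$$\mathbb E[\text{mistakes}]>T/2-4\sqrt T. \tag{5}$$

**Conclusion.** Note that $n\ge\mathcal D^\circ/32-1$. If $T=n$, then $\beta=1$ and the sequence is realizable, so (5) proves part 1.

For part 2, the matrix $U$ agrees with the majority label in every block. By Khintchine's inequality, a sum of $\beta$ uniform signs has expected absolute value at least $\sqrt{\beta/2}$. The expected loss of $U$ is therefore at most

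$$\frac T2-\frac n2\sqrt{\beta/2}\ \le\ \frac T2-\sqrt{nT/24}.$$

By (5), the regret averaged over the labels exceeds $\sqrt{nT/24}-4\sqrt T$. This is at least $\sqrt{\mathcal D^\circ T}/28$ for large $B$, because $24\cdot32<28^2$. Some fixed label sequence attains at least this average. $\blacksquare$

### A.2 Proof of Proposition 2

An expert is a triple $(\hat U,\hat F,\hat G)$, where $\hat U$ is a core. On the entry $(i,j)$ it guesses the classes

$$\hat r=\arg\max_a(\hat F^\top x_i)_a,\qquad \hat c=\arg\max_b(\hat G^\top z_j)_b,$$

breaking ties by a fixed rule, and it predicts $\hat U_{\hat r\hat c}$. We start with the $2^{k\ell}$ experts $(\hat U,0,0)$, each of weight $1$, and predict by weighted majority.

After each mistake of the learner, replace every expert that erred by $k+\ell$ children:

- For each $a\in[k]$, one child adds $x_i(e_a-e_{\hat r})^\top$ to $\hat F$ and receives a fraction $1/(4k)$ of the weight.
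- For each $b\in[\ell]$, one child adds $z_j(e_b-e_{\hat c})^\top$ to $\hat G$ and receives a fraction $1/(4\ell)$ of the weight.

Each mistake multiplies the total weight by at most $3/4$.

Follow the expert with $\hat U=U^*$. Whenever it is replaced, one of its two guesses was wrong, and we pass to the child that corrects this guess with the true class. By (1), each row correction increases $\operatorname{tr}(F^\top\hat F)$ by $1$ and increases $\|\hat F\|_F^2$ by at most $2$. By Cauchy–Schwarz there are at most $2A$ row corrections. Likewise there are at most $2B$ column corrections. After $\mu$ mistakes we therefore have

$$(4k)^{-2A}(4\ell)^{-2B}\le2^{k\ell}(3/4)^\mu,$$

which gives the bound. The guesses depend only on kernel values, and the vote can be computed in polynomial space by a depth-first traversal of the experts' descendants. $\blacksquare$

## B Proofs for Section 4

### B.1 Proof of Lemma 3

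The tuples are distinct, so $K_{[w]}=I$. Hence $K\succeq I/4$ and $K^{-1}\preceq4I$.

**Partial parities.** For $H\subseteq[w]$, define $\chi_H\in\{-1,1\}^n$ by $(\chi_H)_j=\prod_{p\in H}\zeta_p(u_{j,p})$. Group the indices $j$ by the restriction of $u_j$ to $H$. There are at most $\nu^{|H|}$ groups, and $\chi_H$ is constant on each. The matrix $K_H$ is the sum of the outer products of the group indicators. By Cauchy–Schwarz,

$$\chi_H\chi_H^\top\preceq\nu^{|H|}K_H\preceq(\nu^{|H|}/\pi_H)K .$$

Together with (2), this gives

$$\chi_H^\top K^{-1}\chi_H\le\nu^{|H|}/\pi_H\le n/\ell\qquad\text{whenever }|H|\le(s+1)g. \tag{6}$$

**The code.** Let $H_1=[w]$, and let $H_2,\dots,H_\kappa$ be independent uniform subsets of $[w]$. For $S\subseteq[\kappa]$, let $H_S$ be the symmetric difference of the sets $H_i$ with $i\in S$.

If $S$ is neither $\emptyset$ nor $\{1\}$, then $H_S$ is uniform. By Hoeffding's inequality, its size exceeds $w/2+g=(s+1)g$ with probability at most $e^{-2g^2/w}=e^{-\kappa}$. Since $2^\kappa e^{-\kappa}<1$, we can fix the sets so that $|H_S|\le(s+1)g$ for all $S\ne\{1\}$.

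**The partition.** Provisionally give column $j$ the class $((\chi_{H_i})_j)_{i\in[\kappa]}\in\{-1,1\}^\kappa$, and let $C_0$ be the resulting one-hot matrix. Let $\Psi$ be the matrix with entries $\Psi_{c,S}=\prod_{i\in S}c_i$. Then $\Psi\Psi^\top=2^\kappa I$, and column $S$ of $C_0\Psi$ is $\chi_{H_S}$. We use $K^{-1}\preceq4I$ for $S=\{1\}$ and (6) for the other sets, which gives

$$\operatorname{tr}(C_0^\top K^{-1}C_0)=2^{-\kappa}\sum_S\chi_{H_S}^\top K^{-1}\chi_{H_S}\le\frac{4n}{2^\kappa}+\frac n\ell\le\frac{9n}\ell .$$

Now replace the first coordinate of the class of each column $j$ by $h_j$, and let $C$ be the new one-hot matrix. The vector $h$ is constant on the new classes, and there are at most $2^{\kappa-1}\le\ell/2$ classes of each sign.

At most $n/(8\ell)$ rows of $C-C_0$ are nonzero, and each has squared norm $2$. Hence $\|K^{-1/2}(C-C_0)\|_F^2\le n/\ell$. The triangle inequality gives $\|K^{-1/2}C\|_F\le3\sqrt{n/\ell}+\sqrt{n/\ell}$, as required. $\blacksquare$

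### B.2 Proof of Proposition 4

Apply Lemma 3 with $s=2$ and $\nu=32$, so that $g=2\kappa$ and $w=8\kappa$. Use all $n=2^{40\kappa}$ tuples. Let $\pi$ be the average of the uniform distribution and the point mass at $[w]$. Condition (2) holds because $2^{30\kappa}\cdot2^{8\kappa+1}\le2^{39\kappa}$.

Take $N=K^{-1}$. The family consists of the matrices $U=h^\top$ with $h_j=\prod_p\zeta_p(u_{j,p})$, over all choices of $\zeta_1,\dots,\zeta_w$. By the lemma, each $(U,1,N)$ lies in $\mathbb B(1,\ell,1,B)$.

If the $\zeta_p$ are independent and uniform, then $\mathbb E\,hh^\top=I$. So some $h$ in the family has

$$h^\top N'^{-1}h\le\operatorname{tr}(N'^{-1})\le n\mathcal R_{N'}.$$

Write $V=v^\top$, where $v_jh_j\ge1$ for all $j$. By Cauchy–Schwarz,

$$n^2\le(h^\top v)^2\le n\mathcal R_{N'}\,v^\top N'v .$$

If $PQ^\top=\gamma v^\top$ and $P$ is a unit row vector, then $\gamma^2v^\top N'v=PQ^\top N'QP^\top\le\operatorname{tr}(Q^\top N'Q)$. Hence $\mathcal D^\gamma_{M',N'}(V)\ge\gamma^2n=\gamma^2\ell B/16$. $\blacksquare$

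## C Proof of Theorem 5

We first analyze Algorithm 1 in general, then give the three embeddings, and finally bound the running time.

### C.1 Analysis of Algorithm 1

**Lemma 6.** *Let $\tilde U\succeq0$ have trace at most $\tau$, put $\bar U=I+\tilde U$, and let $\Gamma\ge1$. Suppose that on every trial:*

1. *$\operatorname{tr}(\bar UX^t)=U_{i_tj_t}$;*
2. *$\operatorname{tr}(\bar UY)\le1$ for all $Y\in\mathcal Y^t$;*
3. *$\|W^{1/2}X^tW^{1/2}\|_F^2\le\Gamma$ once the guard loop has ended.*

*Then the conservative mode with $\eta=1/(2\Gamma)$ makes at most $4\Gamma\tau$ mistakes on a realizable sequence. The non-conservative mode with $\eta\le1/(2\sqrt\Gamma)$ has regret at most $\frac12(\tau/\eta+\eta\Gamma T)$.*

*Proof.* Define the potential

$$\Delta(W)=\operatorname{tr}(\bar UW^{-1}-I)-\ln\det(\bar UW^{-1}).$$

It is nonnegative for positive definite $W$, and $\Delta(I)\le\tau$. A guard step changes it by

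$$\operatorname{tr}(\bar UY)-\ln\det(I+WY)\le1-\ln(1+\operatorname{tr}(WY))\le1-\ln4<0 .$$

Now consider an update on a label. By condition 3, the eigenvalues of $\eta W^{1/2}X^tW^{1/2}$ lie in $[-\frac12,\frac12]$, so $W$ stays positive definite. On this interval $-\ln(1-x)\le x+x^2$. The potential therefore changes by

$$-\eta y_tU_{i_tj_t}-\ln\det(I-\eta y_tWX^t)\le-\eta y_t(U_{i_tj_t}-\bar y_t)+\eta^2\Gamma .$$

Summing over the set $\mathcal U$ of trials with such an update gives

$$\sum_{t\in\mathcal U}y_t(U_{i_tj_t}-\bar y_t)\le\tau/\eta+\eta\Gamma|\mathcal U|. \tag{7}$$

In the conservative realizable case, $\mathcal U$ is the set of mistakes and each summand is at least $1$. This gives $|\mathcal U|\le4\Gamma\tau$.

In the non-conservative case, there are no mistakes outside $\mathcal U$. For $t\in\mathcal U$ we have $\Pr(\hat y_t\ne y_t)\le\frac12(1-y_t\bar y_t)$, while $[U_{i_tj_t}\ne y_t]=\frac12(1-y_tU_{i_tj_t})$. So the regret is at most half of the left side of (7). $\square$

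If $T\ge4\tau$, choose a rational $\eta$ between $\frac12\sqrt{\tau/(\Gamma T)}$ and $\sqrt{\tau/(\Gamma T)}$. The regret is then $O(\sqrt{\Gamma\tau T})$. If $T<4\tau$, every learner has regret at most $T\le2\sqrt{\tau T}$. It therefore suffices to give embeddings with $\Gamma=O(1)$ and $\tau=O(\Lambda)$.

Below, $x$ and $z$ are the feature vectors of the current trial, and $r$ and $c$ are their classes. We use (1) throughout. In each embedding $\operatorname{tr}X^t=0$, so condition 1 reads $\operatorname{tr}(\tilde UX^t)=U^*_{rc}$.

### C.2 Part (a)

Suppose first that $U^*$ is known. In $(\mathbb R^k\otimes\mathbb R^m)\oplus(\mathbb R^\ell\otimes\mathbb R^n)$, put

$$\phi_a=\frac{[e_a\otimes x;0]}{\sqrt k},\qquad\psi_b=\frac{[0;e_b\otimes z]}{\sqrt\ell},\qquad u=\Big[\sqrt k\sum_ae_a\otimes Fe_a\,;\ \sqrt\ell\sum_be_b\otimes Ge_b\Big].$$

Then $\langle u,\phi_a\rangle=[a=r]$ and $\langle u,\psi_b\rangle=[b=c]$. Take $\tilde U=uu^\top$, whose trace is at most $\mathcal D^\circ$. Let

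$$E=\sum_{a,b}U^*_{ab}\phi_a\psi_b^\top,\qquad X^t=\tfrac12(E+E^\top).$$

Condition 1 follows at once.

The guards are the matrices $\frac12vv^\top$, where $v$ is any signed sum $\sum_a\pm\phi_a$ or $\sum_b\pm\psi_b$. Each such $v$ has $\|v\|\le1$ and $\langle u,v\rangle^2=1$, which gives condition 2. After the guard loop, each such $v$ has $v^\top Wv\le6$.

For condition 3 we use Nesterov's theorem [20]: if $Z,Z'\succeq0$, then

$$\operatorname{tr}(ZZ')\le\frac\pi2\,\max_aZ'_{aa}\,\max_{\sigma\in\{-1,1\}^k}\sigma^\top Z\sigma .$$

Put $v_a=\sum_bU^*_{ab}\psi_b$, and let $Z_{aa'}=\phi_a^\top W\phi_{a'}$ and $Z'_{aa'}=v_a^\top Wv_{a'}$. Then

$$\|W^{1/2}X^tW^{1/2}\|_F^2\le\|W^{1/2}EW^{1/2}\|_F^2=\operatorname{tr}(ZZ')\le\frac\pi2\cdot36<57 .$$

When $U^*$ is unknown, run one copy of the algorithm for each of the $2^{k\ell}$ cores. Condition 3 holds for every core, so every copy is well defined. Combine the copies by weighted majority [21]. Its deterministic version makes $O(\mu+k\ell)$ mistakes if some copy makes $\mu$. Its randomized version adds $O(\sqrt{k\ell T})$ to the regret. Since $k\ell\le k^2+\ell^2\le\mathcal D^\circ$, the bounds in part (a) follow.

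### C.3 Part (b)

By symmetry, assume that $k\le\ell$. Let $J=1+\lceil\log_4k\rceil$ and $\rho=\lceil\sqrt J\rceil$.

**The embedding.** For each *level* $s\in\{0,\dots,J-1\}$, take $4^s$ copies of $\mathbb R^m\oplus\mathbb R^n$. This gives $O(k)$ copies in total. All of our matrices are block diagonal with equal blocks within each level, and the algorithm preserves this form. A subscript $s$ denotes the block at level $s$.

With $\phi=[x;0]$ and $\psi=[0;z]$, define

$$X^t_s=\frac{2^{-s}}{2\rho}(\phi\psi^\top+\psi\phi^\top).$$

For each set $S$ of $\rho$ levels and each $v\in\{\phi,\psi\}$, include the guard with blocks

$$Y_s=[s\in S]\,\frac{4^{-s}}{6\rho}\,vv^\top .$$

There are at most $2^{J+1}=O(\sqrt k)$ guards. The embedding does not depend on $U^*$.

**The comparator.** Take a singular value decomposition $U^*=\sqrt{k\ell}\sum_p\sigma_pa_pb_p^\top$, so that $\sum_p\sigma_p^2=1$. Let $s(p)$ be the largest level $s$ with $\sigma_p\le2^{-s}$. Either $\sigma_p>2^{-s(p)-1}$ or $s(p)=J-1$. Hence

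$$\sigma_p^2\le4^{-s(p)}\le4\sigma_p^2+1/k. \tag{8}$$

Define

$$u_p=\big[2^{-s(p)}\sqrt k\,Fa_p\,;\ \sigma_p\sqrt\ell\,Gb_p\big],\qquad\tilde U_s=\rho\sum_{p:\,s(p)=s}u_pu_p^\top .$$

The $a_p$ are orthonormal, and so are the $b_p$. By the first inequality in (8),

$$\operatorname{tr}\tilde U=\rho\sum_p4^{s(p)}\|u_p\|^2\le\rho\sum_p\big(k\|Fa_p\|^2+\ell\|Gb_p\|^2\big)\le\rho\,\mathcal D^\circ .$$

**Condition 1.** We have $\langle u_p,\phi\rangle=2^{-s(p)}\sqrt k\,a_p(r)$ and $\langle u_p,\psi\rangle=\sigma_p\sqrt\ell\,b_p(c)$. Therefore

$$\operatorname{tr}(\tilde UX^t)=\sum_p2^{s(p)}\langle u_p,\phi\rangle\langle u_p,\psi\rangle=U^*_{rc}.$$

**Condition 2.** Row $r$ of $U^*$ has squared norm $\ell$, and column $c$ has squared norm $k$. Hence

$$k\sum_p\sigma_p^2a_p(r)^2=\ell\sum_p\sigma_p^2b_p(c)^2=1 .$$

It follows that $\sum_p\langle u_p,\psi\rangle^2=1$. By the second inequality in (8), also $\sum_p\langle u_p,\phi\rangle^2\le5$. So every guard has $\operatorname{tr}(\bar UY)\le(\rho+5\rho)/(6\rho)=1$.

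**Condition 3.** Put $\alpha_s=\phi^\top W_s\phi$ and $\beta_s=\psi^\top W_s\psi$. After the guard loop, the $\rho$ largest of the $\alpha_s$ sum to at most $18\rho$. Each of the others is then at most $18$. Thus

$$\sum_s\alpha_s^2\le(18\rho)^2+18^2J\le648\rho^2,$$

and the same bound holds for the $\beta_s$. By Cauchy–Schwarz,

$$\|W^{1/2}X^tW^{1/2}\|_F^2\le\sum_s4^s\cdot\frac{4^{-s}}{\rho^2}\,\alpha_s\beta_s\le648 .$$

Lemma 6 now applies with $\Gamma=648$ and $\tau=\rho\,\mathcal D^\circ$.

### C.4 Part (c)

Take two copies of $\mathbb R^m\otimes\mathbb R^n$, labeled $+$ and $-$. Let $v_+$ and $v_-$ be the vector $x\otimes z$ placed in the respective copies. Let $u_{ab}$ be the vector $Fe_a\otimes Ge_b$ placed in the copy labeled by the sign of $U^*_{ab}$. Put

$$\tilde U=\sum_{a,b}u_{ab}u_{ab}^\top,\qquad X^t=v_+v_+^\top-v_-v_-^\top,$$

and use the single guard $Y=\frac13(v_+v_+^\top+v_-v_-^\top)$.

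We have $\operatorname{tr}\tilde U\le AB$ and $v_\pm^\top\tilde Uv_\pm=[U^*_{rc}=\pm1]$. This gives condition 1. It also gives $\operatorname{tr}(\bar UY)\le\frac23+\frac13$, which is condition 2. Finally,

$$\|W^{1/2}X^tW^{1/2}\|_F\le v_+^\top Wv_++v_-^\top Wv_-=3\operatorname{tr}(WY)\le9 ,$$

so condition 3 holds with $\Gamma=81$.

### C.5 Running time and the inductive setting

Suppose that a guard $Y$ has been added $\mu$ times during one trial. Then $W^{-1}\succeq\mu Y$, so $\operatorname{tr}(WY)\le\operatorname{rank}(Y)/\mu$. Each guard is therefore added at most $\operatorname{rank}(Y)=O(k)$ times per trial.

Let $\Phi$ have as its columns all the embedded feature vectors formed so far. These are the $\phi_a$ and $\psi_b$ in part (a), the copies of $\phi$ and $\psi$ in part (b), and the $v_\pm$ in part (c). At all times $W^{-1}=I+\Phi\Theta\Phi^\top$, where $\Theta$ is a rational matrix of polynomial size and bit length that records the updates.

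Let $\Sigma=\Phi^\top\Phi$. From $W^{-1}\Phi=\Phi(I+\Theta\Sigma)$ and $\det(I+\Theta\Sigma)=\det W^{-1}>0$, we obtain

$$\Phi^\top W\Phi=\Sigma(I+\Theta\Sigma)^{-1}.$$

Every trace used by the algorithm is a rational linear combination of entries of this matrix. The entries of $\Sigma$ are computed directly from $\mathcal R_M$, $\mathcal R_N$ and kernel values between rows and columns already seen. Each step is therefore an exact rational computation that takes polynomial time and is available in the inductive setting. Part (a) uses $2^{k\ell}$ copies with $2^k+2^\ell$ guards each, while parts (b) and (c) use one copy with polynomially many guards. $\blacksquare$
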